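\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\II}{\mathrm{(II)}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Limiting Energy Gains of Delay Constrained Scheduling over I.I.D.\ Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with causal channel knowledge has $T$ slots in which to deliver $B$ bits, signalling at Gaussian capacity. The channel gains $g$ are positive and i.i.d., with $\E[1/g]<\infty$. For $T=2$, Lee and Jindal found the factor by which optimal scheduling reduces the expected energy of equal-bit scheduling, in the limits $B\to0$ and $B\to\infty$. We give a short proof of their theorem. When energies replace bits as the variables, two feasible points and the inequality $a+b\ge2\sqrt{ab}$ give both limits, with explicit error bounds. The proof does not compute the optimal policy, partition the channel states, or take a limit under an expectation. The same bounds extend by induction to every fixed $T$, and this removes a compact-support hypothesis from the large-$B$ limit in a later paper of the same authors.
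\end{abstract}

\section{Introduction}

On a fading channel the energy needed to send a bit changes from slot to slot. A transmitter can save energy by waiting for a good channel, but a deadline limits how long it can wait. A natural measure of the saving is the \emph{scheduling gain}: the expected energy of sending equally many bits in each slot, divided by that of the best causal scheduler.

Lee and Jindal \cite[Theorem~1]{LJ08} determined this gain for a two-slot deadline in the limits of small and large packets, for i.i.d.\ channel gains $g$ with $\E[1/g]<\infty$. The purpose of this paper is to obtain their theorem in a few lines, directly from the definition of the problem.

\subsection{Prior Work}

Fu, Modiano and Tsitsiklis \cite{FMT06} posed the transmission of one packet by a deadline as a dynamic program, and \cite{LJ08} studies this program with the Gaussian capacity formula. The proof in \cite[Appendix~C]{LJ08} starts from the explicit optimal policy for $T=2$. That policy is truncated at $0$ and at $B$, so its cost has three branches, and its expected cost is a sum of three integrals whose endpoints move with $B$. In each limit one must then show that some of the integrals are negligible and evaluate the others.

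In a sequel, Lee and Jindal \cite[Theorem~6]{LJ09} show that the gain is monotone in $B$ and find its limits for every $T$.\footnote{Statements and numbering for \cite{LJ08} and \cite{LJ09} refer to the arXiv versions.} Their large-$B$ limit assumes a continuous, compactly supported density, under which they prove that a truncated policy converges to the optimal one, both as a policy and in cost. For small $B$ they observe that the energy function can be squeezed between two linear functions \cite[Section~IV-B]{LJ09}. Our treatment of small $B$ is a variant of that observation.

Several other ingredients are also known. The view of the two-slot problem as an allocation over the deterministic gains $g_2$ and $1/\E[1/g]$ is from \cite{LJ08}. So are the one-shot cost and the cost of the problem without sign constraints, which are respectively our upper bound for small $B$ and our lower bound for large $B$. It is classical that equal power is nearly optimal at high SNR. Negi and Cioffi \cite{NC02} prove this for causal rate maximization, and Yu and Cioffi \cite{YC06} bound the loss of constant-power waterfilling.

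\subsection{Summary of Contribution}

The case analysis in \cite{LJ08} is caused by the constraint that a slot carries between $0$ and $B$ bits. We avoid it by using as variables the energy $p$ spent now and the expected energy $q$ spent in the last slot. With $x=1/g_2$ and $y=\E[1/g]$, a pair $p,q\ge0$ suffices to deliver the packet exactly when
\begin{equation}\label{eq:idea}
1+\underbrace{\frac px+\frac qy}_{\text{small }B}
+\underbrace{\frac{pq}{xy}}_{\text{large }B}\ \ge\ 2^B .
\end{equation}
The linear terms favor putting all the energy in one slot, and the product term favors dividing it equally. Neither choice ever needs truncation. In particular, equal energies come within $x+y$ of the optimum for \emph{every} channel state and \emph{every} $B$. This is the step that shortens the proof, since the probability of truncation no longer has to be considered.

Our results assume only that the gains are positive and i.i.d.\ with $\E[1/g]<\infty$. Theorem~\ref{thm:two} is the theorem of \cite{LJ08}, and its whole proof is Appendix~\ref{app:two}. Theorem~\ref{thm:all} extends the bounds to every $T$. It gives the two limits of the optimal gain in \cite{LJ09} without a density or compact support. It also shows that the Suboptimal~II scheduler of \cite{LJ08} is within $T\,\E[1/g]$ of the optimal expected energy for all $B$. We do not reprove the monotonicity, policy convergence or vanishing cost difference established in \cite{LJ09}.

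Section~\ref{sec:model} fixes the model, and Sections~\ref{sec:opt} and~\ref{sec:sub} describe the schedulers. The theorems are stated in Section~\ref{sec:analysis} and proved in the appendices.

\emph{Notations:} We write $\langle a\rangle_0^B=\min(\max(a,0),B)$. AM--GM is the inequality between the arithmetic and geometric means.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{LJ08}. Slots are numbered $t=T,T-1,\dots,1$, counting down to the deadline. Their power gains $g_t$ are independent copies of a random variable $g$ with values in $(0,\infty)$. Sending $b\ge0$ bits in slot $t$ takes energy $(2^b-1)/g_t$, where $b$ need not be an integer. The scheduler sees $g_t$ before choosing $b$, but it does not see the later gains. It must send $B$ bits in total, and it seeks the least expected energy.

The answers involve the fractional moments
\begin{equation}
\nu_m=\bigl(\E[g^{-1/m}]\bigr)^m,\qquad m=1,2,\dots
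\end{equation}
As in \cite{LJ08}, we assume throughout that $\nu_1=\E[1/g]<\infty$, since otherwise equal-bit scheduling has infinite cost. Every $\nu_m$ is then positive and finite, because $0<g^{-1/m}\le1+1/g$. The further assumption in \cite{LJ08} that $g$ is continuous and non-degenerate is not needed.

\section{Optimal Scheduling}\label{sec:opt}

Let $\bar J_T^\opt(B)$ be the least expected energy. The last slot must carry whatever remains, so $\bar J_1^\opt(B)=\nu_1(2^B-1)$. For $T\ge2$ the optimal cost is given by the dynamic program
\begin{equation}\label{eq:dp}
\bar J_T^\opt(B)=\E\left[\inf_{0\le b\le B}
\left\{\frac{2^b-1}{g}+\bar J_{T-1}^\opt(B-b)\right\}\right].
\end{equation}
For two slots this reads
\begin{equation}\label{eq:two}
\bar J_2^\opt(B)=\E\left[\min_{0\le b\le B}
\left\{\frac{2^b-1}{g}+\nu_1\bigl(2^{B-b}-1\bigr)\right\}\right].
\end{equation}

Our proofs do not use the minimizer in \eqref{eq:two}, but we record it for completeness. With $b^*=\frac12B+\frac12\log_2(g\nu_1)$, the expression in braces equals
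\[
2\sqrt{2^B\nu_1/g}\,\cosh\bigl((b-b^*)\ln2\bigr)-1/g-\nu_1 .
\]
It increases with $|b-b^*|$, so the optimal allocation is $\langle b^*\rangle_0^B$, as found in \cite{LJ08}.

\section{Suboptimal Scheduling Policies}\label{sec:sub}

The three policies below appear in \cite{LJ08}. Only the first is needed for Theorem~\ref{thm:two}.

\subsection{Equal-bit Scheduler}

The benchmark sends $B/T$ bits in every slot, at expected cost
\begin{equation}\label{eq:equal}
\bar J_T^\eq(B)=T\bigl(2^{B/T}-1\bigr)\nu_1 .
\end{equation}

\subsection{One-shot Scheduler}

This policy sends the whole packet in the first slot $t\ge2$ with $1/g_t<\omega_t$, or in the last slot if there is no such $t$. Here
\begin{equation}\label{eq:omega}
\omega_2=\nu_1,\qquad \omega_{t+1}=\E[\min(1/g,\omega_t)]\quad(t\ge2).
\end{equation}
All these constants are positive and finite.

\subsection{Suboptimal II Scheduler}

Put $G_t=(\nu_1\nu_2\cdots\nu_t)^{1/t}$. With $\beta$ bits and $t\ge2$ slots left, this policy sends
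\begin{equation}\label{eq:II}
b_t^\II=\left\langle\frac\beta t+\frac{t-1}{t}\log_2(g_tG_{t-1})\right\rangle_0^\beta
\end{equation}
bits, and it sends the remainder at $t=1$. We denote its expected cost by $\bar J_T^\II(B)$.

\section{Analysis}\label{sec:analysis}

\subsection{Asymptotic Analysis for $T=2$}

Condition \eqref{eq:idea} suggests the two limits. For a small packet the linear terms dominate, and the cost is governed by the minimum of $1/g_2$ and $\nu_1$. For a large packet the product dominates, and the cost is governed by their geometric mean.

\begin{theorem}[Lee and Jindal \cite{LJ08}]\label{thm:two}
For i.i.d.\ positive channel gains with $\nu_1<\infty$,
\begin{equation}\label{eq:limits}
\lim_{B\to0}\frac{\bar J_2^\eq(B)}{\bar J_2^\opt(B)}
=\frac{\nu_1}{\E[\min(1/g,\nu_1)]},
\qquad
\lim_{B\to\infty}\frac{\bar J_2^\eq(B)}{\bar J_2^\opt(B)}
=\sqrt{\frac{\nu_1}{\nu_2}} .
\end{equation}
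\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:two}.
\end{IEEEproof}

The proof ends with the bounds \eqref{eq:squeeze}, which hold for every $B>0$ and so also control the rates of convergence. As an example, let $g$ have density $ze^{-z}$ on $z>0$, which is $1\times2$ Rayleigh fading. Then $\nu_1=1$, $\nu_2=\pi/4$ and $\E[\min(1/g,1)]=1-1/e$. The limiting gains are $e/(e-1)$ and $2/\sqrt\pi$, or about $1.99$~dB and $0.52$~dB, in agreement with \cite[Table~II]{LJ08}.

\subsection{Asymptotic Analysis for $T>2$}

Because the argument needs no formula for the optimal policy, it also applies to longer deadlines.

\begin{theorem}\label{thm:all}
For i.i.d.\ positive channel gains with $\nu_1<\infty$, every $T\ge1$ and every $B\ge0$,
\begin{gather}
T\bigl(2^{B/T}-1\bigr)\omega_{T+1}\ \le\ \bar J_T^\opt(B)\ \le\ \bigl(2^B-1\bigr)\omega_{T+1},
\label{eq:smallT}\\
T2^{B/T}G_T-T\nu_1\ \le\ \bar J_T^\opt(B)\ \le\ \bar J_T^\II(B)\ \le\ T2^{B/T}G_T .
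\label{eq:largeT}
\end{gather}
In particular $\bar J_T^\II(B)-\bar J_T^\opt(B)\le T\nu_1$, and for fixed $T$,
\begin{equation}\label{eq:limitsT}
\lim_{B\to0}\frac{\bar J_T^\eq(B)}{\bar J_T^\opt(B)}=\frac{\nu_1}{\omega_{T+1}},
\qquad
\lim_{B\to\infty}\frac{\bar J_T^\eq(B)}{\bar J_T^\opt(B)}=\frac{\nu_1}{G_T}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:all}.
\end{IEEEproof}

The limits \eqref{eq:limitsT} are those of \cite[Theorem~6]{LJ09}. There the second one is stated for continuous, compactly supported densities, which excludes the Rayleigh example above.

\section{Conclusion}

For i.i.d.\ positive gains with $\E[1/g]<\infty$, the limiting gains of optimal scheduling can be found without finding the optimal scheduler. With two slots, concentrating the energy and dividing it equally give the upper bounds, and AM--GM gives the matching lower bounds. One induction carries these estimates to any fixed deadline.

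\appendices

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Fix $B>0$ and a value of $g$, and put
\[
s=2^{B/2},\qquad x=1/g,\qquad y=\nu_1,\qquad \mu=\min(x,y).
\]
Let $J$ be the minimum inside \eqref{eq:two}. In the variables $p=x(2^b-1)$ and $q=y(2^{B-b}-1)$,
\begin{equation}\label{eq:energy}
J=\min\bigl\{p+q:\ p,q\ge0,\ \ (1+p/x)(1+q/y)\ge s^2\bigr\}.
\end{equation}
Indeed, the range $0\le b\le B$ gives exactly the pairs $p,q\ge0$ for which the product equals $s^2$, and a pair with a larger product can be scaled down to one of these.

One feasible pair has $(s^2-1)\mu$ in a coordinate whose denominator is $\mu$, and $0$ in the other. Another is $p=q=s\sqrt{xy}$, for which $pq/(xy)$ alone equals $s^2$. Conversely, AM--GM shows that every feasible pair satisfies
\[
2s\le\Bigl(1+\frac px\Bigr)+\Bigl(1+\frac qy\Bigr)\le2+\frac{p+q}{\mu},
\qquad
2s\sqrt{xy}\le(x+p)+(y+q).
\]
Hence
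\[
2(s-1)\mu\le J\le(s^2-1)\mu,
\qquad
2s\sqrt{xy}-x-y\le J\le2s\sqrt{xy}.
\]
Take expectations, using $\E[x]=\nu_1$ and $\E[\sqrt{xy}]=\sqrt{\nu_1\nu_2}$, and divide by $\bar J_2^\eq(B)=2(s-1)\nu_1$:
\begin{equation}\label{eq:squeeze}
\frac{\E[\mu]}{\nu_1}\le\frac{\bar J_2^\opt(B)}{\bar J_2^\eq(B)}\le\frac{s+1}{2}\,\frac{\E[\mu]}{\nu_1},
\qquad
\frac{s\sqrt{\nu_2/\nu_1}-1}{s-1}\le\frac{\bar J_2^\opt(B)}{\bar J_2^\eq(B)}\le\frac{s\sqrt{\nu_2/\nu_1}}{s-1}.
\end{equation}
Let $s\to1$ in the first pair of bounds and $s\to\infty$ in the second. Both limits are positive, and their reciprocals are \eqref{eq:limits}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Since \eqref{eq:II} is an admissible causal policy, $\bar J_T^\opt\le\bar J_T^\II$. Both costs vanish at $B=0$. We prove the other four inequalities by induction on $T$. They hold for $T=1$, where both costs equal $\nu_1(2^B-1)$ and $\omega_2=G_1=\nu_1$.

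Let $T\ge2$, fix the gain $g$ of the first slot, and put
\[
n=T-1,\qquad x=1/g,\qquad y=G_n,\qquad \mu=\min(x,\omega_T),\qquad w=\bigl(2^Bxy^n\bigr)^{1/T}.
\]
By the definitions, $\E[\mu]=\omega_{T+1}$ and $\E[w]=2^{B/T}G_T$. For $0\le b\le B$, write $r=B-b$, and let $C(b)=x(2^b-1)+\bar J_n^\opt(r)$ be the objective in \eqref{eq:dp}.

\emph{Lower bounds.} The induction hypothesis and AM--GM for $T$ numbers give
\begin{align*}
C(b)&\ge\mu\bigl(2^b+n2^{r/n}-T\bigr)\ge T\bigl(2^{B/T}-1\bigr)\mu,\\
C(b)&\ge x2^b+ny2^{r/n}-x-n\nu_1\ge Tw-x-n\nu_1 .
\end{align*}
Taking the infimum over $b$ and then the expectation proves the lower bounds in \eqref{eq:smallT} and \eqref{eq:largeT}.

\emph{Upper bounds.} By the induction hypothesis, $\min(C(B),C(0))\le(2^B-1)\mu$. Its expectation gives the upper bound in \eqref{eq:smallT}.

For \eqref{eq:largeT}, note that policy \eqref{eq:II} chooses $b=\langle\log_2(w/x)\rangle_0^B$ in the first slot. If $b>0$, then $2^b\le w/x$, so that slot costs at most $w$. If $r>0$, then $2^b\ge w/x$, so $2^r\le2^Bx/w=(w/y)^n$, and the remaining slots cost
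\[
\bar J_n^\II(r)\le ny2^{r/n}\le nw .
\]
The bounds $w$ and $nw$ also hold when $b=0$ and $r=0$ respectively, because the corresponding cost is zero. Thus $\bar J_T^\II(B)\le T\,\E[w]=T2^{B/T}G_T$, which completes the induction.

Finally, divide \eqref{eq:smallT} and \eqref{eq:largeT} by \eqref{eq:equal}, let $B\to0$ and $B\to\infty$ respectively, and take reciprocals. Since $(2^B-1)/\bigl(T(2^{B/T}-1)\bigr)\to1$ as $B\to0$, this gives \eqref{eq:limitsT}. \hfill$\blacksquare$

\end{document}
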